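# The Computational Price of Multitask Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether multitask acceleration can be combined with the fast rates of curved losses when the relations between tasks are unknown. For $N$ least-squares tasks sharing a $k$-dimensional subspace of $\mathbb R^d$, a learner with unlimited computation has regret $\widetilde O(k(N+d))$. We prove that polynomial-time learners cannot approach this rate, assuming subexponential hardness of learning parity with noise (LPN). If the best known LPN running time is optimal up to a constant in the exponent, their regret per task is at least $d^{1/(\log\log d)^2}$, already for $k=1$ and for any polynomial number of tasks. Under the same assumption, the gap persists in well-specified Gaussian regression with known covariances: $d^{1/(\log\log d)^2}$ samples per task are not enough for an efficient learner, although $\log^3 d$ suffice statistically. We complement these results with an efficient algorithm for strongly convex losses and adversarial activations. On least-squares tasks with condition number $\kappa$, its regret is $\widetilde O(\kappa k(N+d))$. Under an exponential lattice assumption, the factor $\kappa$ cannot be replaced by a subpolynomial one.

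## 1 Introduction

An online learner facing $N$ tasks has two ways to beat the regret $\sqrt{NT}$. It can exploit similarities between tasks, which improves the dependence on $N$. It can also exploit the curvature of the losses, which replaces $\sqrt T$ by $\log T$. Cesa-Bianchi et al. (2022) developed the first approach for Online Mirror Descent, using an interaction matrix to share updates. They left two problems open: obtaining this *multitask acceleration* for strongly convex or exp-concave losses, and learning the interactions from data. A learner that did both would pay a polylogarithmic cost for each degree of freedom of the task collection. We ask whether such a learner can run in polynomial time.

For exp-concave losses the answer is negative under cryptographic assumptions, even for the square loss (Theorem 2). The result holds for improper learners and for the simplest task structure: almost all tasks share one vector, and the others use the zero vector.

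The obstruction does not depend on the online protocol or on misspecification. Consider the standard model of linear representation learning, with Gaussian covariates, Gaussian noise, and task vectors lying exactly in a common subspace. We prove a superpolynomial gap between the numbers of samples per task needed with and without a polynomial time limit (Theorem 3).

Both results rely on curvature that is very uneven across directions and tasks. For strongly convex losses the answer is positive: a spectral shrinkage rule learns the shared subspace online with polylogarithmic regret (Theorem 4). On least-squares problems it loses one factor of the condition number. Conditioning is therefore statistically irrelevant here, but it matters for efficient transfer.

Section 2 introduces the setting and the assumptions, Section 3 states the results, and Section 4 gives the algorithm. All proofs are in Appendix A.

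**Related work.** Online multitask methods based on interaction matrices or matrix norms (Cavallanti et al., 2010; Kakade et al., 2012; Foster et al., 2018; Laforgue et al., 2022) give mistake bounds or regret of order $\sqrt T$.

In the batch setting, the benefit of a shared linear representation has been established without computational constraints, both for task-dependent covariances (Du et al., 2021) and for arbitrary distributions (Aliakbarpour et al., 2024). Efficient methods rely on isotropic or well-conditioned designs, or on a good initialization (Tripuraneni et al., 2021; Boursier et al., 2022; Zhang et al., 2024; Cai et al., 2026). For tasks close to a common vector, Kim (2026) replaces eigenvalue bounds by a balancedness condition. Our lower bounds show that efficient learners need some additional hypothesis.

The closest hardness result is that of Bairaktari et al. (2023). They separate multitask learning from attribute-efficient learning using a Boolean class constructed for that purpose. For single-task sparse regression, Buhai et al. (2024) give evidence of a quadratic gap. We know of no earlier superpolynomial gap for multitask linear regression.

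We build on several existing ideas. Deriving hardness of learning from decryption goes back to Kearns and Valiant (1994). Interpolating parity on typical Hamming weights is used by Daniely (2016) and Alman and Williams (2017). Diakonikolas et al. (2022) and Tiegel (2023) use polynomial features to reduce lattice problems to noisy halfspace learning. What we add is a decryption rule that returns the exact message as a real linear form, and a way to absorb its failures into the task structure. Our algorithm is an online relative of the estimator of Efron and Morris (1972), and it handles constraints with a gradient correction of the kind used by Cutkosky (2020).

## 2 Multitask Online Learning

**Problem formulation.** Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $d\ge2$, and $\widetilde O$ hides powers of $\log(dT)$. Let $V\subset\mathbb R^d$ be closed and convex, with $\|x\|\le D$ on $V$. At round $t$, the learner is shown a task $i_t\le N$, plays $x_t\in V$, and then sees a convex loss $\ell_t$. For a matrix $U$ with rows $u_1,\dots,u_N\in V$, the regret is
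$$R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big).$$
We write $\mathcal V_k$ for the set of such matrices with rank at most $k\le\min\{N,d\}$. We write $\mathbb E_t$ for expectation given the past, $i_t$, and $x_t$.

**Regression streams.** Here $V$ is the unit ball and $\ell_t(x)=(\langle a_t,x\rangle-b_t)^2$, with arbitrary labels $|b_t|\le1$. The stream is *$\kappa$-conditioned* if, for all unit vectors $e$,
$$\mathbb E_t\exp(\langle a_t,e\rangle^2)\le2,\qquad \mathbb E_t\langle a_t,e\rangle^2\ge1/\kappa .$$
We set $\bar R_T(k)=\sup_{U\in\mathcal V_k}\mathbb E R_T(U)$. The learner may be improper: it may look at $a_t$ and predict any real number. Our efficient algorithm does not use this freedom.

**The Gaussian model.** Task $i$ provides $T/N$ independent samples
$$a\sim\mathcal N(0,\Sigma_i),\qquad b=\langle a,u_i\rangle+\mathcal N(0,1).$$
The matrix $U$ has rank at most $k$, and $u_i^\top\Sigma_iu_i\le1$. To keep all scales polynomial, we require $\|u_i\|\le d^4$ and $\operatorname{tr}\Sigma_i\le d^8$. The learner knows $k$ and every $\Sigma_i$. It outputs arbitrary predictors $h_1,\dots,h_N$, whose *risk* is
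$$\frac1N\sum_{i=1}^N\mathbb E_{a\sim\mathcal N(0,\Sigma_i)}\big(h_i(a)-\langle a,u_i\rangle\big)^2 .$$
The zero predictor has risk at most $1$. Time bounds include the evaluation of the predictors.

A standard covering argument gives the statistical benchmark, in which conditioning plays no role.

**Proposition 1.** *With unlimited computation, one can achieve $\bar R_T(k)=O(k(N+d)\log(dT))$ on $\kappa$-conditioned streams, for every $\kappa$. In the Gaussian model, one can achieve expected risk $O(k(N+d)\log^2(dT)/T)$.*

**Hardness assumptions.** In the following two problems, an algorithm draws independent samples and must decide whether they are *planted* or *null*.

- **LPN** (Blum et al., 1993). The secret $s$ is uniform in $\{0,1\}^n$. A planted sample is $(c,(-1)^{\langle c,s\rangle}e)$, where $c$ is uniform in $\{0,1\}^n$ and the sign $e$ equals $-1$ with probability $1/4$. In a null sample, the second entry is an independent uniform sign.
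- **Continuous LWE, or CLWE** (Bruna et al., 2021). The secret $s$ is a uniform unit vector in $\mathbb R^n$. A planted sample is $(c,\langle c,s\rangle+e \bmod 2\pi)$, with $c\sim\mathcal N(0,8\pi nI)$ and $e\sim\mathcal N(0,2\pi/n)$. In a null sample, the second entry is independent and uniform.

A problem is *$S(n)$-hard* if no randomized algorithm running in time $S(n)$ has advantage $1/2$ for all large $n$. As usual, reals are represented with polynomially many bits, and we suppress the resulting exponentially small errors. Each hypothesis below comes with a function $\Gamma$.

| Hypothesis | $\Gamma(d)$ |
|---|---|
| (H1) LPN is $2^{n^\gamma}$-hard for some $\gamma\in(1/2,1)$ | $\exp((\log d)^{\gamma'})$, for any $0<\gamma'<2-1/\gamma$ |
| (H2) LPN is $2^{\varepsilon n/\log n}$-hard for some $\varepsilon>0$ | $d^{1/(\log\log d)^2}$ |
| (H3) CLWE is $2^{\varepsilon n}$-hard for some $\varepsilon>0$ | $d^{c_0}$, where $c_0>0$ depends on $\varepsilon$ and on the exponent $C$ below |

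Hypothesis (H2) says that the $2^{O(n/\log n)}$ algorithm of Blum et al. (2003) is optimal up to the constant in the exponent. Hypothesis (H1) is much weaker. The parameters in (H3) lie in the range where Bruna et al. give a quantum reduction from worst-case lattice problems in dimension $n$. It is the most aggressive of the three, since some LWE families with narrow distributions admit subexponential algorithms (Gao et al., 2026).

## 3 Regret Analysis

We begin with the lower bounds. In both, $C\ge C_0\ge1$ are arbitrary fixed integers and $N=d^{C_0}$.

### 3.1 Exp-Concave Losses

**Theorem 2.** *Assume (H1), (H2), or (H3). For every randomized learner running in time $(dT)^C$, there are infinitely many $d$ for which some $\kappa$-conditioned stream, with $\kappa\le4d^{17}$, $T\le Nd^{17}$, and $\|a_t\|\le1$, forces*
$$\bar R_T(1)\ge N\,\Gamma(d).$$

These losses are $1/8$-exp-concave, and Proposition 1 gives regret $O(N\log d)$ on them. Since $C_0$ is arbitrary, even (H1) excludes every polynomial-time guarantee of the form
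$$Nf(k)\operatorname{polylog}(\kappa dT)+\operatorname{poly}(\kappa,d,\log T),$$
whatever the function $f$. Under (H3), the same holds with $(\kappa dT)^{o(1)}$ in place of the polylogarithm.

### 3.2 Extension to the Gaussian Model

**Theorem 3.** *Assume (H1) or (H2). For every randomized learner running in time $(dT)^C$, there are infinitely many $d$ for which some instance of the Gaussian model, with $k=O(\log d/\log\Gamma(d))$ and $\lfloor\Gamma(d)\rfloor$ samples per task, forces expected risk larger than $1/2$.*

Under (H2), the rank is $O((\log\log d)^2)$. Proposition 1 then gives vanishing risk with $\log^3d$ samples per task, while efficient learners fail with $d^{1/(\log\log d)^2}$.

*Proof sketch.* We turn a few LPN samples into a vector $\varphi$ with two properties. In the planted case, $\langle\varphi,w\rangle=1$ except with a small probability $\eta$, where $w$ depends only on the secret. In the null case, $\varphi$ has a symmetric law. So $\beta\varphi$ encrypts a sign $\beta$, and decryption is linear over the reals.

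If decryption never failed, Gaussian elimination would break the scheme. The task structure lets us keep the failures and still have a linear model. We give each task $\eta^{-1/2}$ ciphertexts, so that most tasks contain no failure. For Theorem 2, the comparator plays a multiple of $w$ on those tasks and $0$ on the others. For Theorem 3, each sign is encrypted $k$ times, in disjoint blocks of coordinates. With high probability every task has a block without failures, and its task vector reads that block. ∎

### 3.3 Strongly Convex Losses

We now analyze MT-Shrink, which is defined in Section 4. It uses a curvature parameter $\mu$ and a gradient bound $G$, but no information about task relations. Set
$$B=D+G/\mu,\qquad q=\lceil\log_2(d(T+1))\rceil,\qquad \Lambda=q^3\big(100B^2+40\|K_T\|\big),$$
where $K_T$ is the final value of the weighted gradient covariance $K$ kept by the algorithm. Let $T_i$ be the number of activations of task $i$.

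**Theorem 4.** *For any activations, any vectors $g_t$ with $\|g_t\|\le G$, and any $U$ with rows in $V$, MT-Shrink satisfies*
$$\sum_{t=1}^T\Big(\langle g_t,x_t-u_{i_t}\rangle-\frac\mu2\|x_t-u_{i_t}\|^2\Big)\le\frac\mu2\sum_j\min\{\Lambda,\,2\sqrt\Lambda\,s_j\}+\mu\Lambda+65\mu q^2ND^2,$$
*where $s_1,s_2,\dots$ are the singular values of the matrix $\bar U$ with rows $\sqrt{100q+T_i}\;u_i$.*

For $\mu$-strongly convex losses with subgradients $g_t$, the left-hand side bounds $R_T(U)$. Each direction of $U$ costs at most $\mu\Lambda/2$, and weak directions cost less. The bound holds on every sequence, and it simplifies when gradients are spread over many directions.

**Proposition 5.** *Suppose that the losses are $\mu$-strongly convex, $\|g_t\|\le G$, and $\mathbb E_t[g_tg_t^\top]\preceq\nu^2I$. Then, simultaneously for all $k$,*
$$\mathbb E\sup_{U\in\mathcal V_k}R_T(U)=\widetilde O\Big(\frac{k(G^2+N\nu^2)}\mu+\mu ND^2\Big).$$
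*For $\mu=D=1$, $\nu^2=5$, and $G=\sqrt d+1$, this is $\widetilde O(k(N+d))$. With these parameters, every algorithm has worst-case expected regret at least $k(N+d)/32$ once $T\ge k\max\{N,d\}$.*

Independent learners have the bound $O(NG^2\log T/\mu)$ (Hazan et al., 2007). Some spread of the gradients is needed to improve on it: if all losses differ only along one common direction, a rank constraint gives no information.

**Proposition 6.** *On $\kappa$-conditioned streams, MT-Shrink with $\mu=2/\kappa$ and truncated gradients achieves $\bar R_T(k)=\widetilde O(\kappa k(N+d))$ for all $k$.*

### 3.4 Additional Remarks

Proposition 6 and Theorem 2 concern the same class of streams. Under (H3), they show that a polynomial dependence on $\kappa$ is both sufficient and necessary for an efficient bound that scales with $k(N+d)$.

The hard part of Theorem 2 is learning the task relations. If the learner is told which tasks use the nonzero vector, it can run one Online Newton Step on them and predict $0$ elsewhere. Its regret against our comparator is then $O(d\log T)$.

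## 4 Algorithms

MT-Shrink keeps a single-task estimate $z_i$ for each task. It forms their second moment, subtracts a multiple of the gradient covariance, and suppresses the directions in which the result is small.

> **Algorithm 1 (MT-Shrink).** Initialize $n_i=100q$ and $z_i=0$ for all $i\le N$, and $K=0\in\mathbb R^{d\times d}$. At round $t$, with $i=i_t$:
>
> 1. Set $\lambda=100qB^2+40q\|K\|$ and
> $$M=\lambda I-20qK+\sum_{j=1}^Nn_jz_jz_j^\top,\qquad P=\big(M(M+\lambda I)^{-1}\big)^q .$$
> 2. Play the Euclidean projection $x_t$ of $Pz_i$ onto $V$. Let $\xi_t$ be the unit vector along $Pz_i-x_t$, or $0$ if this difference vanishes.
> 3. Receive $g_t$. Set $\tilde g_t=g_t+\max\{0,-\langle g_t,\xi_t\rangle\}\,\xi_t$ and $y_t=x_t-\tilde g_t/\mu$.
> 4. Update, in this order, $n_i\leftarrow n_i+1$, $\;z_i\leftarrow z_i+(y_t-z_i)/n_i$, and $K\leftarrow K+\tilde g_t\tilde g_t^\top/(\mu^2n_i)$.

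The sum in step 1 can be maintained incrementally. Each round then needs two $d\times d$ eigendecompositions and one projection onto $V$.

## 5 Conclusion

Unknown task relations and logarithmic regret can be combined efficiently for strongly convex losses. Under (H1) they cannot for exp-concave losses, and linear representation learning is hard even in the well-specified Gaussian model. Our results do not determine the exact efficient rate: the lower bound per task is $\Gamma(d)$, while the upper bound is linear in $\kappa$. Closing this gap, and reducing the logarithmic factors in Theorem 4, remain open.

## A Technical Proofs

### A.1 Proof of Proposition 1

Write $u_i=Wv_i$, where $W\in\mathbb R^{d\times k}$ has $\|W\|\le1$ and $\|v_i\|\le d^4$. Volumetric nets for $W$ and the $v_i$ give a finite set $\mathcal C$ that approximates every row of every admissible $U$ within $d^{-4}/T$. Its size satisfies $\log|\mathcal C|=O(k(N+d)\log(dT))$.

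Clip the labels and the predictions of the elements of $\mathcal C$ to $[-\theta,\theta]$. There the square loss is $1/(8\theta^2)$-exp-concave, so exponential weights has regret at most $8\theta^2\log|\mathcal C|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The loss is also $4\theta$-Lipschitz and $\mathbb E\|a_t\|\le d^4$, so discretization costs at most $4\theta$. Taking $\theta=1$ proves the first claim.

In the Gaussian model, take $\theta$ to be a large multiple of $\sqrt{\log(dT)}$, and let $\bar b$ be the clipped label. Clipping both arguments does not increase the loss of $U$. For a prediction $|h|\le\theta$,
$$(h-b)^2\le(h-\bar b)^2+4b^2\,\mathbb I\{|b|>\theta\},$$
and the last term has expectation at most $1/T$. The excess risks of the online predictors therefore sum to $O(\theta^2\log|\mathcal C|)$ in expectation. Average the predictors used on each task and apply Jensen's inequality. ∎

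### A.2 Proof of Theorem 2

We first construct the linear decryption rule.

**Lemma 7.** *Let $1\le r\le n$, $d_0=\binom{n+r}r$, and $\eta=5e^{-r^2/(4000n)}$. For each of LPN and CLWE, there is a $\operatorname{poly}(d_0)$-time map from $O(n)$ samples to a vector $\varphi\in\mathbb R^{d_0}$ with $\|\varphi\|\le d_0^4$, such that:*

1. *For every secret, there is a vector $w$ with $\|w\|\le d_0^4$ for which planted samples give $|\langle\varphi,w\rangle-1|\le1/4$ with probability at least $1-\eta$. For LPN, they give $\langle\varphi,w\rangle=1$ with this probability.*
2. *For null samples, $\varphi$ and $-\varphi$ have the same law.*

*Proof.* Let $\rho=r^2/n\le r$. We use $d_0=\sum_{j=0}^r\binom{n+j-1}j\ge\max\{2^r,n\}$.

*LPN.* Let $|s|$ be the Hamming weight of the secret. Let $\mathcal I$ be the set of integers in $[0,n]$ within $r/2$ of $|s|/2$, and let $z_0=\min\mathcal I$. By the binomial theorem, the polynomial
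$$Q(z)=(-1)^{z_0}\sum_{j=0}^r(-2)^j\binom{z-z_0}j$$
equals $(-1)^z$ on $\mathcal I$. For integers $0\le z\le n$, we have $|\binom{z-z_0}j|\le\binom{n+j-1}j$, and so $|Q(z)|\le2^rd_0\le d_0^2$.

Let $\psi(c)\in\mathbb R^{d_0}$ list the Fourier characters of $\{0,1\}^n$ of degree at most $r$, padded with zeros. Since $Q$ has degree $r$, there is $w$ such that $Q(\langle c,s\rangle)=\langle\psi(c),w\rangle$ for all $c$. Parseval's identity gives $\|w\|\le d_0^2$. For uniform $c$, Hoeffding's inequality gives
$$\mathbb P\big(\langle\psi(c),w\rangle\ne(-1)^{\langle c,s\rangle}\big)\le2e^{-\rho/2}.\tag{1}$$

Next we remove the LPN noise without increasing the degree. Let $L$ be the odd integer in $[\rho/4,\rho/4+2)$. Expand the majority of $L$ signs as $\mathrm{Maj}(v)=\sum_S\alpha_S\prod_{l\in S}v_l$. Only sets of odd size occur, and $\sum_S|\alpha_S|\le2^{L/2}$. Given samples $(c_l,v_l)_{l\le L}$, define
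$$\varphi=\sum_S\alpha_S\Big(\prod_{l\in S}v_l\Big)\,\psi\Big(\bigoplus_{l\in S}c_l\Big).$$
As $2^L\le4d_0$, this is computable in time $\operatorname{poly}(d_0)$ and $\|\varphi\|\le2d_0$. Negating all the $v_l$ negates $\varphi$, which proves claim 2.

In the planted case, each $\bigoplus_{l\in S}c_l$ is uniform. If none of these vectors falls in the event of (1), the parities cancel and $\langle\varphi,w\rangle=\mathrm{Maj}(e_1,\dots,e_L)$. This majority equals $1$ except with probability $e^{-L/8}$. There are $2^{L-1}$ odd sets, so the total failure probability is at most $2^Le^{-\rho/2}+e^{-L/8}\le5e^{-\rho/32}\le\eta$.

*CLWE.* Take one sample $(c,z)$. For multi-indices $\alpha$ with $|\alpha|\le r$, set
$$\varphi_\alpha=\cos\Big(z-\frac{\pi|\alpha|}2\Big)\frac{(c/\sqrt n)^\alpha}{\sqrt{\alpha!}},\qquad w_\alpha=\frac{(\sqrt n\,s)^\alpha}{\sqrt{\alpha!}} .$$
Replace $\varphi$ by $0$ if $\|c\|^2>32\pi n^2$, which has probability at most $e^{-n/2}$. The multinomial theorem gives $\|w\|^2=\sum_{j\le r}n^j/j!\le d_0$ and $\|\varphi\|^2\le(32\pi)^rd_0\le d_0^8$. Shifting $z$ by $\pi$ negates $\varphi$, which proves claim 2.

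Unless $\varphi$ was replaced, $\langle\varphi,w\rangle$ is the degree-$r$ Taylor polynomial at $0$ of $\theta\mapsto\cos(z-\theta)$, evaluated at $\theta=\langle c,s\rangle$. If $|\theta|\le r/8$, the remainder is at most $(r/8)^{r+1}/(r+1)!\le1/8$. If the noise has magnitude at most $1/2$, then $\cos(z-\theta)\ge7/8$. By Gaussian tail bounds, the total failure probability is at most
$$e^{-n/2}+2e^{-\rho/(1024\pi)}+2e^{-n/(16\pi)}\le\eta .\qquad∎$$

**Choice of parameters.** Let $m=\lfloor\eta^{-1/2}\rfloor$, so that $m\eta\le1/m$ and $m\le d_0$. Our reductions run in time $d_0^{O(C^2)}$. We choose $r$ so that, for large $n$, this time is below the assumed hardness bound and
$$m\ge16\,\Gamma(d)\qquad\text{for all }d_0\le d\le d_0^2.\tag{2}$$
We use $r\log2\le\log d_0\le r\log(2en/r)$.

- Under (H1), take $r=\lfloor n^\gamma/\log^2n\rfloor$. Then $\log d_0=o(n^\gamma)$ and $\log m=\Omega(n^{2\gamma-1}/\log^4n)$. On the other side, $\log\Gamma(d)\le n^{\gamma\gamma'}$ with $\gamma\gamma'<2\gamma-1$.
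- Under (H2), take $r=\lfloor n/\log^{3/2}n\rfloor$. Then $\log d_0=O(r\log\log n)=o(n/\log n)$ and $\log m=\Omega(r/\log^{3/2}n)$. On the other side, $\log\Gamma(d)=O(r\log\log n/\log^2n)$.
- Under (H3), take $r=\lfloor\tau n\rfloor$ for a small enough constant $\tau=\tau(\varepsilon,C)$. Then $\log d_0\le\tau n\log(2e/\tau)$ and $\log m=\Omega(\tau^2n)$, so (2) holds for a small enough $c_0$.

The null case is handled by an elementary information bound.

**Lemma 8.** *Let $\beta$ be a vector of independent uniform signs and $O$ any observation. Then $\sum_j\mathbb E\big(\mathbb E[\beta_j\mid O]\big)^2\le2I(\beta;O)$. In particular, if $\beta$ is one sign and $O$ consists of $l$ conditionally independent signs of mean $\delta\beta$, then $\mathbb E(\mathbb E[\beta\mid O])^2\le2l\delta^2$.*

*Proof.* Pinsker's inequality gives $\mathbb E(\mathbb E[\beta_j\mid O])^2\le2I(\beta_j;O)$. Independence gives $\sum_jI(\beta_j;O)\le I(\beta;O)$. Finally, a sign of mean $\pm\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a uniform sign. ∎

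**The reduction.** Suppose that a learner violates the theorem for all large $d$. We clip its predictions to $[-1,1]$, which can only reduce its loss. Set
$$d=d_0,\qquad\delta=\frac1{2d^8},\qquad J=\frac1{4\delta^2}=d^{16},\qquad T=NmJ .$$
For each $i\le N$ and $j\le m$, compute $\varphi_{ij}$ from fresh samples and draw a uniform sign $\beta_{ij}$. Each pair $(i,j)$ generates $J$ rounds of task $i$, in any fixed order. In such a round,
$$a_t=\frac{\beta_{ij}\varphi_{ij}}{2d^4}+\delta\zeta_t,$$
where $\zeta_t$ is a uniformly random signed basis vector. The label $b_t$ is an independent sign of mean $\delta\beta_{ij}$.

Given the $\varphi_{ij}$ and $\beta_{ij}$, we have $\|a_t\|\le3/4$ and $\mathbb E_t[a_ta_t^\top]\succeq(\delta^2/d)I$. So the stream is $4d^{17}$-conditioned.

*Planted case.* Call task $i$ good if $|\langle\varphi_{ij},w\rangle-1|\le1/4$ for all $j$. This has probability at least $1-1/m\ge6/7$. Let $u_i=w/d^4$ on good tasks and $u_i=0$ on the others, so that $U\in\mathcal V_1$. On a good task, the expected loss of $u_i$ in a round is
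$$1-\delta^2+\delta^2(\langle\varphi_{ij},w\rangle-1)^2+\frac{\delta^2\|u_i\|^2}d\le1-\frac78\delta^2 .$$
On the other tasks it is $1$. Hence the expected average loss of $U$ is at most $1-3\delta^2/4$. By (2), the learner's expected regret is at most $Nm/16=T\delta^2/4$. Its expected average loss is therefore at most $1-\delta^2/2$.

*Null case.* By symmetry, the signs $\beta_{ij}$ are independent of all the feature vectors. Consider a round of the pair $(i,j)$ preceded by $l$ rounds of the same pair. Only those $l$ labels carry information about $\beta_{ij}$. By Lemma 8, every prediction has expected loss at least $1-2l\delta^4$. Averaging over $0\le l<J$, the expected average loss is at least $1-J\delta^4=1-\delta^2/4$.

The average loss lies in $[0,4]$, and the gap $\delta^2/4$ holds for every secret. So $O(\delta^{-4})$ independent repetitions distinguish the two cases with advantage $1/2$, in total time $d_0^{O(C^2)}$. This contradicts the hypothesis. ∎

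### A.3 Proof of Theorem 3

Use the LPN map of Lemma 7 with the parameters above. Let
$$k=\Big\lceil\frac{2C_0\log d_0}{\log m}\Big\rceil+1,\qquad d=kd_0 .$$
For large $n$ we have $d\le d_0^2$. Hence $Nm^{-k}\le1/m$, and (2) gives $k=O(\log d/\log\Gamma(d))$.

For each task $i$, draw $\beta_i$ uniformly from $\{\pm1\}^m$. Let $X_i\in\mathbb R^{m\times d}$ have $j$-th row
$$\beta_{ij}\,(\varphi_{ij1},\dots,\varphi_{ijk}),$$
where every $\varphi_{ijl}$ comes from fresh samples. Give the learner $\Sigma_i=X_i^\top X_i/m$, which has trace at most $kd_0^8\le d^8$. Generate each sample of task $i$ as
$$\xi\sim\mathcal N(0,I_m/m),\qquad a=X_i^\top\xi,\qquad b=\langle\xi,\beta_i\rangle+\mathcal N(0,1).$$
Suppose that a learner violates the theorem, and train it on these samples. Then draw a uniform task $i$ and a fresh $\xi$, and compute
$$\Delta=\big(\operatorname{clip}h_i(X_i^\top\xi)-\operatorname{clip}\langle\xi,\beta_i\rangle\big)^2\in[0,64],$$
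where clipping is to $[-4,4]$.

*Planted case.* Call block $l$ good for task $i$ if $\langle\varphi_{ijl},w\rangle=1$ for all $j$. Blocks fail independently, each with probability at most $1/m$. With probability at least $1-Nm^{-k}\ge1-1/m$, every task has a good block.

On this event, let $u_i$ equal $w$ on a good block of task $i$ and $0$ elsewhere. These vectors span at most $k$ dimensions, and $X_iu_i=\beta_i$. It follows that $\langle a,u_i\rangle=\langle\xi,\beta_i\rangle$ and $u_i^\top\Sigma_iu_i=1$. The learner thus receives an exact instance of the Gaussian model. Since clipping is a contraction, $\mathbb E\Delta\le1/2+64/m$.

*Null case.* The $\beta_i$ are independent of all the $X_i$. Reveal every $X_i$ and every $\xi$ to the learner. By the capacity bound for the Gaussian channel, each label of task $i$ carries at most $\frac12\log2$ nats about $\beta_i$. There are at most $m/16$ such labels by (2). Writing $\hat\beta_i$ for the posterior mean, Lemma 8 gives $\mathbb E\|\hat\beta_i\|^2\le m/16$.

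For a fresh $\xi$, any prediction of $\langle\xi,\beta_i\rangle$ then has mean squared error at least $\mathbb E\|\beta_i-\hat\beta_i\|^2/m\ge15/16$. The variable $\langle\xi,\beta_i\rangle$ is standard normal, so clipping changes it by less than $0.01$ in $L^2$. Therefore
$$\mathbb E\Delta\ge\big(\sqrt{15/16}-0.01\big)^2>0.9 .$$

For large $n$, a constant number of repetitions distinguishes the two cases. This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 4

Auxiliary notation in this subsection is independent of the previous ones. For $a\ge0$, let
$$p_\lambda(a)=\Big(\frac a{a+\lambda}\Big)^q,\qquad\phi_\lambda(a)=\int_0^ap_\lambda(a')\,da',\qquad\epsilon=p_\lambda(\lambda)=2^{-q}.$$
We drop the subscript when $\lambda$ is fixed. Note that $d\epsilon\le1$ and $T\epsilon\le1$. Our potential is $\Phi=\operatorname{tr}\phi_\lambda(M)$, and the algorithm uses $P=p_\lambda(M)$. We first establish a local smoothness inequality.

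**Lemma 9.** *Let $F(Z)=\operatorname{tr}\phi(Z^\top Z)$ and $P=p(Z^\top Z)$. If $\|H\|\le\sqrt\lambda/(16q)$, then*
$$F(Z+H)\le F(Z)+2\operatorname{tr}(PZ^\top H)+4q\Big[\operatorname{tr}(PH^\top H)+\operatorname{tr}\big(p(ZZ^\top)HH^\top\big)+2\epsilon\|H\|_F^2\Big].$$

*Proof.* Set $f(s)=\phi(s^2)$ and $\omega(s)=p(s^2)+\epsilon$. Since $ap'(a)\le qp(a)$, we have $f''\le6q\omega$. The function $u=s^2/(s^2+\lambda)$ satisfies $|u'|\le1/\sqrt\lambda$ and $u^{q-1}\le2(u^q+\epsilon)$. Hence $|\omega'|\le L\omega$, with $L=2q/\sqrt\lambda$.

As $\omega$ increases with $|s|$, the mean value theorem bounds the divided differences:
$$(f')^{[1]}(s,s')\le6q\,(\omega(s)+\omega(s')),\qquad|\omega^{[1]}(s,s')|\le L\,(\omega(s)+\omega(s')).$$

Let $A=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, define $E$ from $H$ in the same way, and put
$$A_\theta=A+\theta E,\qquad J(\theta)=\operatorname{tr}\big(\omega(A_\theta)E^2\big).$$
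Work in an eigenbasis $(e_j)$ of $A_\theta$, with eigenvalues $s_j$. The Daleckii–Krein formula (Bhatia, 1997, Section V.3) states that, for a $C^1$ function $g$, the derivative of $g(A_\theta)$ has entries $g^{[1]}(s_j,s_l)E_{jl}$. It gives
$$\frac{d^2}{d\theta^2}\operatorname{tr}f(A_\theta)=\sum_{j,l}(f')^{[1]}(s_j,s_l)E_{jl}^2\le12qJ(\theta),$$
and, with the Cauchy–Schwarz inequality,
$$|J'(\theta)|\le2L\sum_j\omega(s_j)\,\|Ee_j\|\,\|E^2e_j\|\le2L\|H\|\,J(\theta).$$
So $J(\theta)\le e^{1/4}J(0)\le\frac43J(0)$ on $[0,1]$. Finally, $F(Z+\theta H)=\frac12\operatorname{tr}f(A_\theta)$, and $J(0)$ is the bracket in the statement. Taylor's formula concludes. ∎

**Reduction to squared distances.** For $u\in V$, the projection satisfies $\langle\xi_t,x_t-u\rangle\ge0$. Hence $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle$, and
$$\langle g_t,x_t-u\rangle-\frac\mu2\|x_t-u\|^2\le\frac\mu2\big(\|y_t-x_t\|^2-\|y_t-u\|^2\big).\tag{3}$$
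Also $\|\tilde g_t\|\le G$, so the vectors $y_t$, $y_t-x_t$, and $z_i$ all have norm at most $B$.

**One round at fixed $\lambda$.** Drop the index $t$, and let $n=n_i$ and $z=z_i$ be the values before the update. Define
$$r=y-x,\qquad\delta=Pz-x,\qquad\sigma=z^\top(P-P^2)z\ge0,\qquad\alpha=\frac{20q}{n+1}\le\frac15 .$$
The gradient correction ensures $\langle r,\delta\rangle\le0$. Write $\|v\|_P^2=v^\top Pv$.

Let $Q=\lambda I-20qK\succeq\lambda I/2$. Let $Z\in\mathbb R^{(N+d)\times d}$ stack the rows $\sqrt{n_j}z_j^\top$ above $Q^{1/2}$, so that $M=Z^\top Z$. The update adds to row $i$ the vector
$$h=\frac{y-bz}{\sqrt{n+1}},\qquad b=\sqrt{n(n+1)}-n\in[0,1/2],$$
and replaces $Q$ by $Q-\alpha rr^\top$.

Since $\alpha\,r^\top Q^{-1}r\le1$, there is $\theta\in[\alpha/2,\alpha]$ with $2\theta-\theta^2r^\top Q^{-1}r=\alpha$. Set
$$v=(0,\theta Q^{-1/2}r)\in\mathbb R^{N+d},\qquad H=e_ih^\top-vr^\top,$$
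where $e_i$ is the standard basis vector. The updated matrix is then $M^+=(Z+H)^\top(Z+H)$. We have
$$\|h\|^2\le\frac{9B^2}{4(n+1)},\qquad\|v\|^2\le\frac{2\alpha^2B^2}\lambda,\qquad\|H\|_F^2\le\frac{B^2}{25q}.$$
As $\lambda\ge100qB^2$, Lemma 9 applies.

*First-order term.* We have $Z^\top H=\sqrt n\,zh^\top-\theta rr^\top$. Moreover,
$$2\sqrt n\,z^\top Ph\le\|\sqrt nz+h\|_P^2-n\|z\|_P^2=2y^\top Pz-z^\top Pz+\frac{\|y-z\|_P^2}{n+1},$$
and $2y^\top Pz-z^\top Pz=\|y\|^2-\|r-\delta\|^2-\sigma$. Using $\langle r,\delta\rangle\le0$ and $2\theta\ge\alpha$, we get
$$2\operatorname{tr}(PZ^\top H)\le\|y\|^2-\|r\|^2-\|\delta\|^2-\sigma-\alpha\|r\|_P^2+\frac{\|y-z\|_P^2}{n+1}.\tag{4}$$

*Second-order term.* Every eigenvalue $a$ of $M$ is at least $\lambda/2$, so $1-p(a)\ge\lambda/(a+\lambda)\ge\lambda/(3a)$. Consequently,
$$PM^{-1}\preceq\frac3\lambda(P-P^2),\qquad PM^{-1}\preceq\frac2\lambda P .$$
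Since $p(ZZ^\top)=ZPM^{-1}Z^\top$, the expression for $Z^\top H$ gives
$$\operatorname{tr}\big(p(ZZ^\top)HH^\top\big)\le2n\|h\|^2z^\top PM^{-1}z+2\theta^2\|r\|^2r^\top PM^{-1}r\le\frac{27B^2}{2\lambda}\sigma+\frac{4\alpha^2B^2}\lambda\|r\|_P^2 .$$
Also $\operatorname{tr}(PH^\top H)=\|h\|_P^2+\|v\|^2\|r\|_P^2$. The remainder in Lemma 9 is therefore at most
$$\frac{4q}{n+1}\|y-bz\|_P^2+0.54\,\sigma+\frac\alpha{20}\|r\|_P^2+\epsilon B^2.\tag{5}$$

*Combining the two terms.* For $c\in[0,1]$, write $y-cz=r-\delta+(P-cI)z$. Since
$$\|(P-cI)z\|_P^2\le z^\top Pz=\sigma+\|Pz\|^2\le\sigma+2D^2+2\|\delta\|^2,$$
we have
$$\|y-cz\|_P^2\le3\big(\|r\|_P^2+\sigma+3\|\delta\|^2+2D^2\big).$$
Insert this in (4) and (5), and use $(1+4q)/(n+1)\le\alpha/4$. The resulting coefficients of $\|r\|_P^2$, $\sigma$, and $\|\delta\|^2$ are at most $-\alpha/5$, $-0.31$, and $-0.55$. Hence
$$\operatorname{tr}\phi_\lambda(M^+)-\operatorname{tr}\phi_\lambda(M)\le\|y\|^2-\|r\|^2+\frac{30qD^2}{n+1}+\epsilon B^2.\tag{6}$$

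**Increasing $\lambda$.** After the update, $\lambda$ may increase, and every eigenvalue $a$ of $M^+$ increases at the same speed. Since $\partial_\lambda p_\lambda(a)=-(a/\lambda)p'_\lambda(a)$, the total derivative of $\phi_\lambda(a)$ is
$$p_\lambda(a)-\int_0^a\frac{a'}\lambda\,p_\lambda'(a')\,da'\le p_\lambda(\min\{a,\lambda\})\le\epsilon .$$
The initial potential is at most $d\epsilon$ times the initial $\lambda$. From now on, let $\lambda$ and $\Phi$ denote final values, so that $\Lambda=q^2\lambda$. The initial potential and all increases of $\lambda$ contribute at most $d\epsilon\lambda\le\Lambda$.

The terms $1/(n+1)$ sum to at most $N\log(1+T)\le Nq$, and $T\epsilon B^2\le\Lambda$. Summing (6) gives
$$\Phi\le\sum_{t=1}^T\big(\|y_t\|^2-\|y_t-x_t\|^2\big)+30q^2ND^2+2\Lambda.\tag{7}$$

**Comparison with $U$.** Let $Y$ have the final rows $\sqrt{n_i}z_i^\top$, and let $\tau_j$ be its singular values. Since $n_iz_i=\sum_{t:i_t=i}y_t$, we have $\tau_j^2\le\|Y\|_F^2\le TB^2$. Bernoulli's inequality gives $\phi_\lambda(a)\ge a-q\lambda\log(1+a/\lambda)$. As $M\succeq Y^\top Y$ and $\phi_\lambda$ is nonnegative and increasing,
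$$\Phi\ge\sum_j(\tau_j^2-\Lambda)_+ .\tag{8}$$
By von Neumann's trace inequality,
$$\sum_{t=1}^T\big(\|y_t\|^2-\|y_t-u_{i_t}\|^2\big)\le2\langle Y,\bar U\rangle-\|\bar U\|_F^2+100qND^2\le\sum_j(2\tau_js_j-s_j^2)+100qND^2.\tag{9}$$
Finally, for $\tau,s\ge0$,
$$2\tau s-s^2-(\tau^2-\Lambda)_+\le\min\{\Lambda,2\sqrt\Lambda\,s\}.$$
Indeed, for $\tau\le\sqrt\Lambda$ the left-hand side is at most $\min\{\tau^2,2\tau s\}$. For $\tau\ge\sqrt\Lambda$ it equals $\Lambda-(\tau-s)^2$, which is at most $2\sqrt\Lambda s$ when $s\le\sqrt\Lambda$. Combining this inequality with (7), (8), (9), and (3) proves the theorem. ∎

### A.5 Proof of Proposition 5

The vector $\xi_t$ is fixed before $g_t$ is revealed, so $\mathbb E_t[\tilde g_t\tilde g_t^\top]\preceq4\nu^2I$. We use the supermartingale bound behind the matrix Chernoff inequality (Tropp, 2011): for adapted $d\times d$ matrices $0\preceq X_t\preceq I$,
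$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t-(e-1)\sum_t\mathbb E_tX_t\Big)\le d .$$
Apply it to the increments of $\mu^2K/G^2$. Jensen's inequality yields
$$\mu^2\,\mathbb E\|K_T\|\le8\nu^2Nq+G^2\log d .$$
For $U\in\mathcal V_k$, the sum in Theorem 4 is at most $k\Lambda$. This proves the upper bound.

For the lower bound, let $V$ be the unit ball and $\ell_t(x)=\frac12\|x-y_t\|^2$. The coordinates of $y_t$ are independent signs with mean vector $u_{i_t}$. Then $\|g_t\|\le\sqrt d+1$ and $\mathbb E_t[g_tg_t^\top]\preceq5I$. The expected regret in round $t$ is $\frac12\mathbb E\|x_t-u_{i_t}\|^2$.

We draw $U$ at random. If $N\ge d$, the first $k$ coordinates of every task are independent and uniform in $\{\pm\delta\}$, with $\delta=k^{-1/2}$. Otherwise, all coordinates of the first $k$ tasks are drawn in this way, with $\delta=d^{-1/2}$. All other entries are zero, so $U\in\mathcal V_k$.

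Activate each nonzero task at least $\lceil1/(4\delta^2)\rceil$ times. By Lemma 8, each random entry contributes at least $\delta^2/4$ to the regret in each of the first $\lceil1/(4\delta^2)\rceil$ rounds of its task. It thus contributes at least $1/16$ in total. There are $k\max\{N,d\}$ random entries. ∎

### A.6 Proof of Proposition 6

The gradient is $g_t=2(\langle a_t,x_t\rangle-b_t)a_t$, and
$$\ell_t(x_t)-\ell_t(u)=\langle g_t,x_t-u\rangle-\langle a_t,x_t-u\rangle^2 .$$
So for fixed $U$, the expectation of the left-hand side of Theorem 4, with $\mu=2/\kappa$, bounds $\mathbb ER_T(U)$. For unit $e$, the moment condition gives $\mathbb E_t\langle a_t,e\rangle^2\le1$ and $\mathbb E_t\langle a_t,e\rangle^4\le2$. Hence $\kappa\ge1$ and $\mathbb E_t[g_tg_t^\top]\preceq24I$.

Take $G=8\sqrt d\log(dT)$, and give the algorithm the zero vector whenever $\|g_t\|>G$. To bound the cost of this truncation, let $W=\|g_t\|/(2\sqrt d)$. Then
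$$W\le\frac{1+\langle a_t,x_t\rangle^2}2+\frac{\|a_t\|^2}d .$$
Jensen's inequality gives $\mathbb E_t\exp(\|a_t\|^2/d)\le2$, and the Cauchy–Schwarz inequality then gives $\mathbb E_t\exp(W/2)\le3$. Since $W\le4\exp(W/4)$,
$$\mathbb E_t\big[W\,\mathbb I\{W>4\log(dT)\}\big]\le\frac{12}{dT}.$$
Truncation therefore changes the expected linear terms by $O(1)$ in total. It also preserves the second-moment bound. Theorem 4 and the estimate of $\mathbb E\|K_T\|$ in A.5 now give $\bar R_T(k)=O(\kappa k(N+d)\log^5(dT))$. ∎
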